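\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[square,numbers]{natbib}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Ev{\mathcal{E}}

\title{The Implicit Bias of Diffusion Guidance Without Linear Separability:\\ Empty Spheres and Delaunay Archetypes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance makes a diffusion model favor some members of the requested class over others. The usual picture, which has been proved for two intervals on the line, is that strong guidance pushes samples to extreme points of the class. We study disjoint classes in any dimension, with no assumption that a hyperplane separates them, and find a second behavior. Under a nondegeneracy condition, as the guidance weight $w$ grows, the stochastic sampler either goes to the boundary of the convex hull of all the data, or locks onto the center of a sphere that locally maximizes a \emph{spherical margin} and returns a target point nearest to that center. The condition holds for all disjoint compact classes on the line, for finite data in general position, and for almost every placement of smooth convex bodies. For finite data we identify exactly which interior points can survive, in terms of the Delaunay triangulation of the other classes. For enclosed targets we obtain the limit law in total variation: it is the class distribution tilted by a Gaussian of variance $\Theta(1/\log w)$. For an enclosed convex target, the deterministic sampler converges to the same point. The analysis treats guidance as a margin game and rests on a bound, uniform in $w$, on the total disagreement between two exponential-weights players.
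\end{abstract}

\section{Introduction}

Conditional diffusion models are rarely sampled as they were trained. One usually extrapolates from the unconditional score through the conditional score, with a weight $w$, in a procedure called \emph{guidance} \cite{dhariwal,hosalimans}. This makes samples more recognizable and less diverse. Guidance is commonly explained as sampling from $p(x\mid c)\,p(c\mid x)^w$. When the classes have disjoint supports, that distribution does not depend on $w$, and yet the guided samples do. The preference of the sampler is therefore an \emph{implicit bias} of its dynamics. Two questions arise: \emph{(a) which points of the class does strong guidance select, and (b) how are the samples distributed around them?}

Chidambaram et al.\ \cite{chidambaram} asked what distribution guidance samples from, and described a drift toward ``archetypes'', meaning extreme points of the class. They proved this for the probability flow ODE when the classes are two intervals on the line: the sample lands within $O(1/\sqrt{\log w})$ of the far endpoint. Wu et al.\ \cite{wu} studied confidence and entropy for Gaussian mixtures, and left open both other data distributions and the loss of diversity under the stochastic (DDPM) sampler. For general data, Li and Jiao \cite{lijiao} showed that guidance lowers the average of $1/p(c\mid x)$. For disjoint classes this quantity equals one on the whole target class, so it does not locate the samples.

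Two intervals can be separated by a hyperplane, which gives guidance a direction in which to push. A class that lies between other classes, is surrounded by them, or is interleaved with them need not have such a direction. To our knowledge, neither question has been answered for compactly supported data of this kind, even on the line.

\subsection{Main results and techniques}

Let $K_+$ be the support of the target class and $K_-$ the support of all other classes. The \emph{spherical margin} of a center $x$ is $\Gamma(x)=\dist(x,K_-)^2-\dist(x,K_+)^2$. We work with exact scores in continuous time and let $w\to\infty$.
\begin{itemize}
\item First, we prove a dichotomy for DDPM under a nondegeneracy condition. The sample approaches either the boundary of $\conv(K_+\cup K_-)$, or a target point nearest to a local maximizer of $\Gamma$. We verify the condition for four families of data.
\item Next, for finite data in general position, we characterize the interior points that survive for some choice of weights. Such a point lies in a Delaunay simplex of $K_-$ and is the target point nearest to its circumcenter. In particular, at most one point per simplex survives.
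\item We then identify the limit law. Near a sharp maximizer $z$ of $\Gamma$, it is proportional to
\[
p(x\mid c)\;w^{-\|x-z\|^2/\Gamma(z)}.
\]
For a solid target that covers the center of a spherical hole of radius $R$ in the other classes, samples are asymptotically Gaussian around that center, with covariance $R^2I/(2\log w)$.
\item Finally, for an enclosed convex target, the deterministic (DDIM) sampler converges to the same point from every initial condition.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Data} & \textbf{Sampler} & \textbf{Ref.} & \textbf{Limit as $w\to\infty$}\\ \midrule
Two intervals & DDIM & \cite{chidambaram} & far endpoint\\ \midrule
Any disjoint compact classes in $\R$ & DDPM & Theorems \ref{thm:main}, \ref{thm:generic} & endpoint, or nearest to a gap midpoint\\
Generic convex bodies in $\R^d$ & DDPM & Theorems \ref{thm:main}, \ref{thm:generic} & hull boundary, or nearest to a summit of $\Gamma$\\
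Finite, general position & DDPM & Theorem \ref{thm:finite} & hull vertex, or Delaunay archetype\\
Enclosed convex target & DDPM & Corollary \ref{cor:cell} & Gaussian tilt, in total variation\\
Enclosed convex target & DDIM & Theorem \ref{thm:ode} & projection of the center\\ \bottomrule
\end{tabular}
\caption{The implicit bias of strong guidance.}
\label{tab}
\end{table}

Table \ref{tab} collects these results. The noisy log-odds of the target class is a smoothed margin for a quadratic classifier. The noise schedule prescribes the quadratic coefficient, and guidance optimizes only the linear part. This is why spheres appear in place of hyperplanes.

The main difficulty is that $\Gamma$ is neither smooth nor concave, and that guidance can remain active for a time of order $\log w$, during which its strength falls from $w$ to $1$. We show that the integrated squared distance between the two class denoisers over this whole period is bounded in expectation \emph{independently of $w$}. This bound confines the trajectory near a local maximizer and determines when it is released. A separate occupation-time estimate excludes saddle points without any nonsingularity assumption on the Hessian.

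\subsection{Additional Related Work}

Bradley and Nakkiran \cite{bradley} showed that guided DDPM and DDIM differ from each other and from the powered distribution. Jin et al.\ \cite{jin} analyze the stages of guidance for Gaussian mixtures, and Pfrommer et al.\ \cite{pfrommer} study the mode collapse that guidance causes. Cao et al.\ \cite{cao} give conditions under which guided samples stay near the target support, and Jiang and Ma \cite{jiang} derive expressions for the output law of the deterministic sampler. Our concern is where in the support the samples go.

We use the stochastic localization form of DDPM \cite{eldan,elalaoui,montanari}. The supermartingale identity \eqref{eq:super} is that of Li and Jiao \cite{lijiao}, written in these coordinates. That noise drives gradient dynamics away from saddle points is classical \cite{kifer,ge}; we prove the time-dependent version that we need.

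For linear classifiers, the bias of exponentially tailed losses toward large margins goes back to Soudry et al.\ \cite{soudry}. Treating the normalized loss weights as an entropic dual iterate, or as an exponential-weights player in a margin game, is a technique of Ji and Telgarsky \cite{ji} and Wang et al.\ \cite{wang}. Their problems are convex--concave and use separability, whereas ours has neither property. The correspondence between empty spheres and hyperplanes under $v\mapsto(v,\|v\|^2)$ is standard in computational geometry \cite{edelsbrunner}.

\section{Preliminaries}

\noindent\textbf{Notation}\ \ We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $B(x,r)$ for a closed ball, and $L=\log w$. Positive constants $c,C$ may change from line to line and never depend on $w$.

\medskip
\noindent\textbf{Basic setting}\ \ The data distribution is $\pi\mu_++(1-\pi)\mu_-$, where $\pi\in(0,1)$, $\mu_+$ is the target class, and $\mu_-$ is the mixture of the other classes. Their supports are $K_\pm$, and $K=\conv(K_+\cup K_-)$. The following assumption is in force throughout.

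\begin{ass}\label{ass:basic}
$K_+$ and $K_-$ are disjoint compact subsets of $B(0,1)$, and $K$ has nonempty interior.
\end{ass}

The radius is a choice of scale. Directions orthogonal to the affine hull of the data decouple from the dynamics, so the last condition loses no generality.

For an observation $x$ at noise level $\sigma$, put $t=\sigma^{-2}$ and $\theta=tx$. The posteriors within the two classes are
\[
\mu_\pm^{\theta,t}(dv)=\frac{e^{\theta^\top v-t\|v\|^2/2}}{Z_\pm(\theta,t)}\,\mu_\pm(dv).
\]
Let $m_\pm(\theta,t)$ be their means, let $H_0=\log\frac{\pi}{1-\pi}$, and define
\[
H=H_0+\log Z_+-\log Z_-,\qquad q=\frac1{1+e^H},\qquad g=m_+-m_- .
\]
Thus $H$ is the log-odds of the target class. Its derivatives in $\theta$ are $\nabla H=g$ and $\nabla^2H=\Cov\mu_+^{\theta,t}-\Cov\mu_-^{\theta,t}$. The unconditional denoiser is $m_+-qg$, so the guided denoiser is $m_++wqg$. The reverse SDE \cite{song}, started from infinite noise, becomes
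\begin{equation}\label{eq:sde}
d\theta_t=(m_++wqg)(\theta_t,t)\,dt+dW_t,\qquad\theta_0=0,
\end{equation}
where $W$ is a Brownian motion with filtration $(\mathcal F_t)$. The drift is bounded and Lipschitz in $\theta$. We write $x_t=\theta_t/t$, $H_t=H(\theta_t,t)$, and likewise $g_t$. The output is $X_w=\lim_{t\to\infty}x_t$.

\begin{definition}[Spherical margin]
For $x\in\R^d$, let $N_\pm(x)$ be the set of points of $K_\pm$ nearest to $x$, and let
\[
\Gamma(x)=\dist(x,K_-)^2-\dist(x,K_+)^2=\max_{a\in K_+}\Gamma_a(x),\qquad
\Gamma_a(x)=\min_{b\in K_-}\big(\|x-b\|^2-\|x-a\|^2\big).
\]
We call $x$ \emph{critical} if $\conv N_+(x)\cap\conv N_-(x)\neq\emptyset$, and \emph{sharp} if $N_+(x)\subset\inte\conv N_-(x)$. A \emph{summit} is a local maximizer of $\Gamma$ with no other critical point in some neighborhood.
\end{definition}

The value $\Gamma(x)$ measures how deeply the target penetrates the largest open ball around $x$ that misses $K_-$. Each $\Gamma_a$ is a minimum of affine functions and hence concave, and $\Gamma$ is $4$-Lipschitz. The sets $\conv N_-(x)$ are the Delaunay cells of $K_-$. Sharp points are summits (Lemma \ref{lem:geom}).

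\begin{definition}[Rest points and terminal centers]
A pair $(\theta,t)$ is a \emph{rest point} if $g=0$ and $\nabla^2H\preceq0$ there. A \emph{terminal center} is a limit of $\theta_k/t_k$ along rest points with $t_k\to\infty$.
\end{definition}

\begin{ass}[Nondegeneracy]\label{ass:nd}
(a) $\conv K_+\cap\conv K_-\subset\inte K$. (b) Every terminal center is a summit.
\end{ass}

The two convex hulls may overlap, and one may contain the other. Theorem \ref{thm:generic} gives explicit sufficient conditions. For the finer results, we call the classes \emph{regular} if there are $c,D>0$ with $\mu_\pm(B(v,r))\ge cr^D$ for all $v\in K_\pm$ and $r\in(0,1]$.

\section{A Game Framework for Guidance}

Maximizing $\Gamma$ is the three-player game
\begin{equation}\label{eq:game}
\max_{x\in\R^d}\ \max_{p_+}\ \min_{p_-}\ \ \E_{b\sim p_-}\|x-b\|^2-\E_{a\sim p_+}\|x-a\|^2,
\end{equation}
where $p_\pm$ ranges over distributions on $K_\pm$. In \eqref{eq:sde}, the $p_\pm$-players use exponential weights and play $\mu_\pm^{\theta_t,t}$. The gradient of the payoff in $x$ is then $2g_t$, and guidance moves the center along it. The performance of the $p_\pm$-players is controlled by
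\[
\Reg_\pm(s)=\inf_{r>0}\Big\{rs-\log\inf_{v\in K_\pm}\mu_\pm(B(v,r))\Big\},\qquad\Reg=\max(\Reg_+,\Reg_-).
\]
The inner infimum is positive by compactness, so $\Reg(s)=o(s)$. For regular classes, $\Reg(s)\le C\log(2+s)$. The next lemma is the standard bound for exponential weights.

\begin{lemma}\label{lem:reg}
Let $\ell(v)=\theta^\top v-t\|v\|^2/2$, $\ell_\pm^*=\max_{K_\pm}\ell$ and $R_\pm=\Reg_\pm(\|\theta\|+t)$. Then
\[
\ell_\pm^*-R_\pm\le\log Z_\pm\le\int\ell\,d\mu_\pm^{\theta,t}\le\ell_\pm^*,
\qquad
\mu_\pm^{\theta,t}(\ell\le\ell_\pm^*-s)\le e^{R_\pm-s}.
\]
\end{lemma}
\begin{proof}
The function $\ell$ is $(\|\theta\|+t)$-Lipschitz on $B(0,1)$. Integrating $e^\ell$ over a ball around a maximizer gives the lower bound on $Z_\pm$, which implies the tail bound. Also, $\int\ell\,d\mu_\pm^{\theta,t}-\log Z_\pm=\KL(\mu_\pm^{\theta,t}\|\mu_\pm)\ge0$.
\end{proof}

It follows that
\begin{equation}\label{eq:laplace}
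\big|H(tx,t)-H_0-t\Gamma(x)/2\big|\le\Reg(t\|x\|+t).
\end{equation}
Dividing the inequalities of Lemma \ref{lem:reg} by $\|\theta\|+t$ gives two further facts.
\begin{itemize}
\item[(L1)] If $t_k\to\infty$ and $\theta_k/t_k\to x$, every weak limit of $\mu_\pm^{\theta_k,t_k}$ is supported on $N_\pm(x)$.
\item[(L2)] If $\|\theta_k\|/(1+t_k)\to\infty$ and $\theta_k/\|\theta_k\|\to u$, every weak limit is supported on the maximizers of $u^\top v$ over $K_\pm$. Moreover, $H(\theta_k,t_k)/\|\theta_k\|\to\max_{K_+}u^\top v-\max_{K_-}u^\top v$.
\end{itemize}

The following theorem reduces the study of $X_w$ to the state of the game at one stopping time. It does not need Assumption \ref{ass:nd}.

\begin{theorem}\label{thm:frame}
Let $\delta\in(0,1)$, $w\ge2e^{|H_0|}$, and $\tau=\inf\{t:H_t=\log(w/\delta^2)\}$. Almost surely, $X_w$ exists and lies in $K_+$, and $\tau<\infty$. Moreover,
\begin{equation}\label{eq:frame}
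\TV\big(\Law(X_w\mid\mathcal F_\tau),\ \mu_+^{\theta_\tau,\tau}\big)\le\frac\delta2,
\qquad
\E\int_0^\tau\|g_t\|^2dt\le\frac2{\delta^2}.
\end{equation}
With $\Lambda=4/\delta^3$, the event
\[
\Ev=\Big\{\int_0^\tau\|g_t\|^2dt\le\Lambda,\ \text{ and }\ H_t\ge H_s-\Lambda\ \text{ for all }s\le t\le\tau\Big\}
\]
has probability at least $1-\delta$.
\end{theorem}

We call $\tau$ the \emph{release time}. After $\tau$, guidance has little effect. Before $\tau$, the two players have nearly the same mean except during a bounded amount of time, even when $\tau$ is of order $\log w$.

\subsection{Proof of Theorem \ref{thm:frame}}

Since $\partial_tZ_\pm+\frac12\Delta Z_\pm=0$, It\^o's formula gives $d\log Z_\pm=m_\pm^\top d\theta-\frac12\|m_\pm\|^2dt$. Hence
\begin{align}
dH&=(\tfrac12+wq)\|g\|^2dt+g^\top dW,\label{eq:H}\\
d(e^{-H})&=-wqe^{-H}\|g\|^2dt-e^{-H}g^\top dW,\label{eq:super}\\
d(e^H+H)&=(w+e^H+\tfrac12)\|g\|^2dt+(e^H+1)g^\top dW.\label{eq:budget}
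\end{align}
Start the process from $\theta$ at time $s$. By \eqref{eq:super}, localization and $e^{-H}\ge0$,
\begin{equation}\label{eq:energy}
\E\int_s^\infty wqe^{-H}\|g\|^2dt\le e^{-H(\theta,s)}.
\end{equation}
Let $P$ be the law of this path and $P^0$ its law when $w=0$. Apply Girsanov's theorem on finite horizons and let the horizon increase. Since $q\le e^{-H}$,
\begin{equation}\label{eq:kl}
\KL(P\|P^0)=\frac12\E\int_s^\infty w^2q^2\|g\|^2dt\le\frac w2e^{-H(\theta,s)}.
\end{equation}
Under $P^0$, the path has the law of $\theta+(t-s)V+W'_{t-s}$, where $V\sim\mu_+^{\theta,s}$ is independent of the Brownian motion $W'$ \cite{elalaoui}. Thus $x_t\to V\in K_+$, and \eqref{eq:laplace} gives $H_t/t\to\dist(V,K_-)^2/2>0$. Since $P\ll P^0$, the almost sure claims follow. The strong Markov property at $\tau$, \eqref{eq:kl} and Pinsker's inequality give the first bound in \eqref{eq:frame}.

The stochastic integrand in \eqref{eq:budget} is bounded before $\tau$. Stopping at $\tau\wedge n$ and letting $n\to\infty$ yields
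\[
w\,\E\int_0^\tau\|g\|^2dt\le\frac w{\delta^2}+\log\frac w{\delta^2}+|H_0|\le\frac{2w}{\delta^2}.
\]
By Markov's inequality, the first condition in $\Ev$ fails with probability at most $\delta/2$. Let $M_t=\int_0^tg^\top dW$. By \eqref{eq:H}, $H_t-H_s\ge M_t-M_s$. Doob's inequality gives $\Pr(\sup_{t\le\tau}|M_t|>\Lambda/2)\le8/(\delta^2\Lambda^2)\le\delta/2$. \qed

\section{Implicit Bias of the Stochastic Sampler}

We now state our results for \eqref{eq:sde}. The proofs are in Section \ref{sec:proofs}.

\subsection{Boundary Points and Empty Spheres}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:nd}, there are finitely many terminal centers $z_1,\dots,z_J$, where $J=0$ is allowed. Each is a strict local maximizer of $\Gamma$ with $\Gamma(z_j)>0$. As $w\to\infty$,
\[
\dist\Big(X_w,\ (K_+\cap\partial K)\cup\bigcup_{j=1}^JN_+(z_j)\Big)\to0\quad\text{in probability.}
\]
\end{theorem}

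The two branches are decided at different noise levels. In the first, the release time stays bounded. In the second, the center is held near $z_j$ until $\sigma^2\approx\Gamma(z_j)/(2\log w)$. Only the second can occur when $K_+\subset\inte\conv K_-$.

We say that finite data are in \emph{general position} if any $d+1$ points are affinely independent, no $d+2$ points of $K_-$ lie on a sphere, and no circumcenter of $d+1$ points of $K_-$ is equidistant from two points of $K_+$. Almost every configuration has these properties.

\begin{theorem}\label{thm:generic}
Assumption \ref{ass:nd} holds in each of the following cases.
\begin{itemize}
\item[(i)] $d=1$. Every terminal center is the midpoint of a bounded component of $\R\setminus K_-$ that meets $K_+$.
\item[(ii)] $K_+$ and $K_-$ are finite and in general position.
\item[(iii)] The target is \emph{enclosed}, meaning that $K_+\subset\inte\conv N_-(z)$ for some $z$. Then $z$ is the only critical point and the global maximizer of $\Gamma$.
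\item[(iv)] $K_+$ and $K_-$ are finite unions of pairwise disjoint convex bodies with $C^\infty$ boundaries of positive curvature, $\mu_\pm$ has a continuous positive density on $K_\pm$, and the translation vectors of the bodies avoid a Lebesgue-null set that depends only on their shapes.
\end{itemize}
In cases (i)--(iii) the measures are arbitrary and every terminal center is sharp.
\end{theorem}

\subsection{Finite Training Sets}

For finite data in general position, call $a\in K_+$ a \emph{Delaunay archetype} if it lies in a Delaunay simplex of $K_-$ and is the point of $K_+$ nearest to the circumcenter of that simplex.

\begin{theorem}\label{thm:finite}
Let the data be finite and in general position, and suppose that $a\in K_+$ is not a vertex of $K$. If $a$ is not a Delaunay archetype, then $\Pr(X_w=a)\to0$ for every choice of weights. If it is one, then for every $\mu_-$ there is $\varepsilon>0$ such that $\Pr(X_w=a)\to1$ whenever $\mu_+(\{a\})\ge1-\varepsilon$.
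\end{theorem}

For example, take $K_-=\{-0.5,0.5\}$ and $K_+=\{0.1,0.3,1\}$. The point $0.3$ disappears however much weight it has. If $0.1$ has enough weight, strong guidance eliminates the point $1$ as well, although $1$ is the only target point that is linearly separable from $K_-$ and is also the farthest from it.

\subsection{The Limit Law}

For a summit $z$, define the probability measure
\[
\mu_z^w(dv)\ \propto\ w^{-\|v-z\|^2/\Gamma(z)}\,\mu_+(dv).
\]

\begin{theorem}\label{thm:law}
Suppose Assumption \ref{ass:nd} holds, the classes are regular, and every $z_j$ is sharp. Suppose also that there are $a_j\in K_+$ and $\lambda>0$ with
\begin{equation}\label{eq:growth}
\|v-z_j\|^2-\|a_j-z_j\|^2\ge\lambda\|v-a_j\|^2\qquad\text{for all }v\in K_+.
\end{equation}
Fix $\varepsilon>0$ and let $K^\varepsilon=\{v\in K:\dist(v,\partial K)\ge\varepsilon\}$. There are $\alpha_j(w)\in[0,1]$ such that
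\[
\sup_{S\subset K^\varepsilon}\Big|\Pr(X_w\in S)-\sum_{j=1}^J\alpha_j(w)\,\mu_{z_j}^w(S)\Big|\to0 .
\]
\end{theorem}

Condition \eqref{eq:growth} holds with $\lambda=1$ if $K_+$ is convex or contains $z_j$. For an enclosed target the mixture has a single term.

\begin{corollary}\label{cor:cell}
Let the target be enclosed, with center $z$ and $R=\dist(z,K_-)$. Then $\dist(X_w,N_+(z))\to0$ in probability. If the classes are regular and $K_+$ is convex or contains $z$, then $\TV(\Law(X_w),\mu_z^w)\to0$. If in addition $\mu_+$ has a density that is continuous and positive at $z$, then
\[
\frac{\sqrt{2\log w}}{R}\,(X_w-z)\to\mathcal N(0,I_d)\quad\text{in total variation.}
\]
\end{corollary}

For a uniform disk inside a concentric ring, strong guidance therefore produces the center of the disk, which is as far as possible from its extreme points. The remaining diversity depends on the other classes only through the radius of the hole.

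\section{Implicit Bias of the Deterministic Sampler}

In our coordinates, the guided probability flow ODE is
\begin{equation}\label{eq:ode}
\dot x_t=\frac{(m_++wqg)(tx_t,t)-x_t}{2t}.
\end{equation}
Identity \eqref{eq:H} is no longer available. For an enclosed convex target, we can instead compare the trajectory with an explicit one, using Lemma \ref{lem:reg} for both players.

\begin{theorem}\label{thm:ode}
Let the classes be regular, and let $K_+$ be convex and enclosed with center $z$. Let $a$ be the projection of $z$ onto $K_+$. For every fixed initial time $t_0>0$ and initial point, the solution of \eqref{eq:ode} satisfies
\[
\limsup_{t\to\infty}\|x_t-a\|=O\Big(\sqrt{\frac{\log\log w}{\log w}}\Big).
\]
\end{theorem}

The interior limit thus also occurs for the sampler studied in \cite{chidambaram}.

\section{Proofs of the limit theorems}\label{sec:proofs}

We begin with the geometry of the game. We will use that $N_\pm$ is upper semicontinuous.

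\begin{lemma}\label{lem:geom}
(i) If $z$ is a local maximizer of $\Gamma$, then $N_+(z)\subset\conv N_-(z)$ and $\Gamma(z)>0$. Every summit is a strict local maximizer.

(ii) For $z\in\R^d$ and $\kappa>0$, let $U$ be the convex set $\{a:B(a,\kappa)\subset\conv N_-(z)\}$. If $x\ne z$ and $N_+(x)\subset U$, then $x$ is not critical and $\Gamma(x)\le\Gamma(z)-2\kappa\|x-z\|$. In particular, sharp points are summits.

(iii) If $m_+(\theta,t)\in U$, then $\xi=\theta-tz$ satisfies
\begin{equation}\label{eq:restore}
\xi^\top g(\theta,t)\le-\kappa\|\xi\|+\Reg_-(\|\theta\|+t).
\end{equation}
\end{lemma}
\begin{proof}
(i) For $a\in N_+(z)$, the point $z$ locally maximizes $\Gamma_a$. Its directional derivative $2\min_{b\in N_-(z)}u^\top(a-b)$ is therefore nonpositive for every $u$, so $a\in\conv N_-(z)$. As $a\notin N_-(z)$, strict convexity of the ball gives $\Gamma(z)>0$. A point near a summit with the same value would be a local maximizer, and hence critical.

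(ii) Let $a\in N_+(x)$ and $b\in N_-(x)$, and let $b'$ maximize $(x-z)^\top v$ over $N_-(z)$. Adding $\|x-b\|^2\le\|x-b'\|^2$ and $\|z-b'\|^2\le\|z-b\|^2$, and using $a\in U$, we get
\[
(x-z)^\top b\ge(x-z)^\top b'\ge(x-z)^\top a+\kappa\|x-z\|.
\]
So $x$ is not critical. Also, $\Gamma(x)\le\|x-b'\|^2-\|x-a\|^2\le\Gamma(z)-2(x-z)^\top(b'-a)$. If $z$ is sharp, then for small $\kappa$ we have $N_+(x)\subset\inte U$ for all $x$ near $z$.

(iii) Up to a constant, $\ell(v)=\xi^\top v-t\|v-z\|^2/2$. For $b'\in N_-(z)$ and $v\in K_-$ we have $\|v-z\|\ge\|b'-z\|$. Lemma \ref{lem:reg} therefore gives $\xi^\top m_-\ge\xi^\top b'-\Reg_-(\|\theta\|+t)$. Choose $b'$ with $\xi^\top b'\ge\xi^\top m_++\kappa\|\xi\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $x$ be a terminal center. Taking weak limits of the posteriors and using (L1), we obtain distributions $p_\pm$ on $N_\pm(x)$ with
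\begin{equation}\label{eq:balanced}
\E_{p_+}v=\E_{p_-}v,\qquad\Cov p_+\preceq\Cov p_- .
\end{equation}
In particular, $x$ is critical.

Next, there are $R_0,c_0>0$ such that
\begin{equation}\label{eq:far}
\|g(\theta,t)\|\ge c_0\qquad\text{whenever }\|\theta\|\ge R_0(1+t).
\end{equation}
Otherwise (L2) gives a unit vector $u$ and a point of $\conv K_+\cap\conv K_-$ that maximizes $u^\top v$ over both hulls. This point lies in $\partial K$, contrary to Assumption \ref{ass:nd}(a).

Rest points with $t\ge1$ thus have $\|\theta/t\|\le2R_0$, and the terminal centers form a compact set. They are isolated by Assumption \ref{ass:nd}(b), so there are finitely many. Lemma \ref{lem:geom}(i) gives their stated properties. By compactness, for each $\rho>0$, every rest point with large enough $t$ satisfies $\|\theta/t-z_j\|<\rho$ for some $j$.

The next lemma shows that the trajectory avoids saddle points as well as noncritical points.

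\begin{lemma}\label{lem:occ}
If a compact set $\mathcal D\subset\R^d\times(0,\infty)$ contains no rest point, then $\E\int_0^\infty\mathbf 1_{\mathcal D}(\theta_t,t)\,dt=O(w^{-1/3})$.
\end{lemma}
\begin{proof}
Take a smooth function $0\le\chi\le1$ that equals one on $\mathcal D$ and has compact support $\mathcal D'\subset\R^d\times(0,\infty)$. Since $H$ is bounded on $\mathcal D'$, \eqref{eq:energy} gives
\begin{equation}\label{eq:local}
\E\int w\|g\|^2\mathbf 1_{\mathcal D'}\,dt\le C.
\end{equation}
Let $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ otherwise. Put $A=\nabla^2H$ and $y=\chi\,\varphi(A)g$, where $\varphi$ acts on eigenvalues. A $C^\infty$ function of a symmetric matrix is $C^\infty$ in its entries, so $y$ is a smooth vector field supported in $\mathcal D'$. We have $\|y\|\le\|g\|$ and $y^\top Ay\ge0$. The Jacobian of $y$ is
\[
\nabla y=\chi\,\varphi(A)A+E,\qquad\|E\|\le C\|g\|\mathbf 1_{\mathcal D'}.
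\]
Because $A$ commutes with $\varphi(A)$, It\^o's formula gives
\[
dy=(wq\,Ay+b)\,dt+\nabla y\,dW,\qquad\|b\|\le C(1+w\|g\|^2)\mathbf 1_{\mathcal D'}.
\]
Let $f(y)=(\|y\|^2+\eta^2)^{1/2}$. Then $\|\nabla f\|\le1$, $\nabla f^\top Ay\ge0$ and $\nabla^2f\succeq\eta^2f^{-3}I$. The process $y$ vanishes at time zero and at all large times. It\^o's formula for $f(y)$ and \eqref{eq:local} therefore give $\E\int\eta^2f^{-3}\|\nabla y\|^2dt\le C$, uniformly in $\eta>0$. Hence
\[
\E\int\|\nabla y\|^2\,\mathbf 1\{\|g\|\le\eta\}\,dt\le C\eta .
\]
At a point of $\mathcal D$ with $g=0$, the matrix $A$ has a positive eigenvalue, so $\nabla y=\varphi(A)A\ne0$. By compactness, $\|\nabla y\|\ge c$ on $\mathcal D\cap\{\|g\|\le\eta\}$ for all small $\eta$. The expected time in this set is at most $C\eta$. By \eqref{eq:local}, the expected time in the rest of $\mathcal D$ is at most $C/(w\eta^2)$. Take $\eta=w^{-1/3}$.
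\end{proof}

Once the center is close to a summit, it stays there until release.

\begin{lemma}\label{lem:capture}
Let $z$ be a summit and fix $\delta$. For every small $r>0$ there are $\rho\in(0,r)$ and $T_0$, independent of $w$, such that the following holds on $\Ev$. If $\|x_{s_0}-z\|\le\rho$ for some $s_0\in[T_0,\tau]$, then $\|x_t-z\|<r$ for all $t\in[s_0,\tau]$.
\end{lemma}
\begin{proof}
Take $r$ so small that $z$ is the only critical point and the only maximizer of $\Gamma$ in $B(z,r)$. Put $4\Delta=\Gamma(z)-\max_{\partial B(z,r)}\Gamma>0$, and choose $\rho$ with $\Gamma\ge\Gamma(z)-\Delta$ on $B(z,\rho)$. For large $t$, \eqref{eq:laplace} gives $|2H(tx,t)/t-\Gamma(x)|\le\Delta$ on $B(z,r)$. By (L1), also $\|g(tx,t)\|\ge c$ for large $t$ when $\rho\le\|x-z\|\le r$, since this annulus has no critical point.

Suppose that the path first reaches $\partial B(z,r)$ after $s_0$ at a time $t\le\tau$. Let $s\ge s_0$ be its last earlier time in $B(z,\rho)$. On $\Ev$ we have $t-s\le\Lambda/c^2$, and so
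\[
s(\Gamma(z)-2\Delta)-2\Lambda\le2H_s-2\Lambda\le2H_t\le s(\Gamma(z)-3\Delta)+\Gamma(z)\Lambda/c^2 .
\]
This is impossible when $T_0\Delta>2\Lambda+\Gamma(z)\Lambda/c^2$.
\end{proof}

Fix $\varepsilon>0$ and $\delta\in(0,1)$. Take $r$ so small that the balls $B(z_j,r)$ are disjoint, Lemma \ref{lem:capture} applies to each, and $N_+(x)$ lies within $\varepsilon/2$ of $N_+(z_j)$ for $x\in B(z_j,r)$. Take $\rho$ and $T_0$ valid for all $j$. Choose $T>\max(T_0,\Lambda/c_0^2+1)$ so large that
\[
\mathcal D=\big\{(\theta,t):\ T\le t\le2T,\ \|\theta\|\le R_0(1+t),\ \|\theta/t-z_j\|\ge\rho\text{ for all }j\big\}
\]
contains no rest point. Define the disjoint $\mathcal F_\tau$-measurable events
\[
\Ev_0=\{\tau\le2T\},\qquad
\Ev_j=\Ev\cap\big\{\tau>2T,\ \|x_t-z_j\|<r\text{ for all }t\in[2T,\tau]\big\}.
\]
By Lemma \ref{lem:occ}, with probability $1-\delta-o(1)$ the event $\Ev$ holds and the path spends time at most one in $\mathcal D$. Suppose in addition that $\tau>2T$. By \eqref{eq:far}, the path spends at most $\Lambda/c_0^2$ of the interval $[T,2T]$ in $\{\|\theta\|\ge R_0(1+t)\}$. It must therefore visit some $B(z_j,\rho)$ during that interval, and Lemma \ref{lem:capture} applies. Thus
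\begin{equation}\label{eq:cover}
\Pr(\Ev_0\cup\dots\cup\Ev_J)\ge1-\delta-o(1).
\end{equation}

Consider any sequence of release states $(\theta,t)$ allowed by $\Ev_0$, with $w\to\infty$. Since $H\to\infty$ and $t\le2T$, we have $\|\theta\|\to\infty$. By (L2), each limit direction $u$ satisfies $\max_{K_+}u^\top v\ge\max_{K_-}u^\top v$, and every weak limit of $\mu_+^{\theta,t}$ is supported on $K_+\cap\partial K$.

Along release states allowed by $\Ev_j$ with $j\ge1$, the ratio $\theta/t$ stays in $B(z_j,r)$, so $H\to\infty$ forces $t\to\infty$. By (L1), every weak limit is supported within $\varepsilon/2$ of $N_+(z_j)$.

Uniformly on these events, $\mu_+^{\theta_\tau,\tau}$ therefore gives mass $o(1)$ to the points at distance at least $\varepsilon$ from the set in the theorem. By \eqref{eq:frame} and \eqref{eq:cover}, $X_w$ is such a point with probability at most $2\delta+o(1)$. Let $\delta\to0$. \qed

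\subsection{Proof of Theorem \ref{thm:generic}}

Let $x$ be a terminal center and take $p_\pm$ as in \eqref{eq:balanced}. Those relations force the support of $p_+$ into the affine hull of the support of $p_-$. Since the classes are disjoint, $p_-$ is not a point mass.

\medskip\noindent\textbf{Case (i).} Each endpoint of $K$ lies in only one of the two hulls, which gives (a). Since $p_-$ is not a point mass, $N_-(x)=\{x-R,x+R\}$ with $R>0$. Equality of the means gives
\[
R^2-\dist(x,K_+)^2=\operatorname{Var}p_--\operatorname{Var}p_+\ge0,
\]
and disjointness makes the inequality strict. So $x$ is sharp.

\medskip\noindent\textbf{Case (ii).} The data points on a supporting hyperplane of $K$ are affinely independent, so the two classes on it have disjoint hulls. This gives (a). The affine hull of the support of $p_-$ contains a target point. By general position, that support has exactly $d+1$ points, so $x$ is the circumcenter of a Delaunay simplex and $N_+(x)$ is a single point. This point is the mean of $p_-$ and thus lies in the interior of the simplex. Hence $x$ is sharp, and $N_+(x)$ is a Delaunay archetype.

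\medskip\noindent\textbf{Case (iii).} Here $\conv K_+\subset\inte K$, which gives (a). Choose $\kappa$ with $K_+\subset U$ and apply Lemma \ref{lem:geom}(ii).

\medskip\noindent\textbf{Case (iv).} We may assume $d\ge2$. Call the bodies $C_i$, let $P_i$ be the projection onto $C_i$, and put $f_i=\frac12\dist(\cdot,C_i)^2$ and $n_i(x)=\nabla f_i(x)=x-P_i(x)$. The function $f_i$ is smooth off $\partial C_i$. Outside $C_i$, the matrix $\nabla^2f_i$ is nonsingular because the curvature is positive. Below, $S_\pm$ are sets of bodies from the two classes, and $p$ denotes positive weights that sum to one on each nonempty $S_\pm$.

If (a) fails, there are a unit vector $u$, nonempty sets $S_\pm$ with $k$ bodies in total, and weights $p$ with the following properties. The maximizers $y_i$ of $u^\top v$ on $C_i$ lie on a common hyperplane orthogonal to $u$, and $\sum_{S_+}p_iy_i=\sum_{S_-}p_iy_i$. Triples $(u,p,y)$ obeying these two linear constraints form a manifold of dimension
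\[
(d-1)+(k-2)+1+(k-1)(d-1)=kd-1 .
\]
The $k$ translation vectors are a smooth function of $(u,y)$, so they lie in a null set.

For (b), consider the following square system in $(x,p)$, with $x$ outside the bodies in $S_+\cup S_-$:
\begin{equation}\label{eq:system}
f_i(x)\text{ is constant over }S_+\text{ and over }S_-,\qquad\sum_{S_-}p_in_i(x)=\sum_{S_+}p_in_i(x).
\end{equation}
We also allow $S_+=\emptyset$, in which case the last sum is zero. We claim that the system has full rank when the translations are included as variables. Translations vary the $n_i$ freely, and $f_i=\frac12\|n_i\|^2$. A vanishing combination of the differentials thus consists of scalars $\lambda_i$, summing to zero in each class, and a vector $u$, such that $\lambda_in_i\mp p_iu=0$ on $S_\pm$ and $u^\top n_i$ is constant on $S_-$. Taking inner products with $u$ and summing over $S_-$ gives $u=0$. Then every $\lambda_i=0$, which proves the claim.

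By the parametric Sard theorem, for almost every placement all solutions of \eqref{eq:system} are nonsingular, and so there are countably many. They do not depend on the bodies outside $S_+\cup S_-$. By Fubini's theorem, we may further assume that at each solution no other body has $x$ on its boundary or is at the same distance from $x$ as a body in $S_+\cup S_-$.

Return to the terminal center $x$, which is not in $K_-$. Let $S_\pm$ be the bodies charged by $p_\pm$, except that $S_+=\emptyset$ if $x\in K_+$. Then \eqref{eq:system} holds. By the previous paragraph, every nearest body is charged and $x$ lies on no boundary. Nonsingularity implies that the differences of the $n_i$ within $S_+$ and within $S_-$ span subspaces that meet only at zero. Since $\Cov p_+\preceq\Cov p_-$, there is only one nearest target body, say $C_0$. Near $x$, we thus have $\Gamma/2=\min_{i\in S_-}(f_i-f_0)$. The Jacobian of \eqref{eq:system} is
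\[
\begin{pmatrix}Q&G\\G^\top&0\end{pmatrix},\qquad Q=\sum_{S_-}p_i\nabla^2f_i(x)-\nabla^2f_0(x),
\]
where the columns of $G$ are $n_i-n_{i_1}$ for $i\in S_-\setminus\{i_1\}$. Hence $G$ has full column rank and $Q$ is nondegenerate on $\ker G^\top$.

We show that $Q$ is negative definite there. Let $(t_kx_k,t_k)$ be the rest points that define $x$ and $p_\pm$. Let $m_i^k$ and $\Sigma_i^k$ be the mean and covariance of the posterior conditioned on $C_i$. Laplace's method gives
\[
m_i^k\to P_i(x),\qquad t_k\Sigma_i^k\to\nabla P_i(x)=I-\nabla^2f_i(x).
\]
Indeed, for $x\in\inte C_i$ the rescaled posterior tends to $\mathcal N(0,I)$. For $x$ at distance $h>0$, the normal coordinate has size $O(1/t_k)$, and the tangential coordinate times $\sqrt{t_k}$ tends to $\mathcal N(0,(I+h\,\mathrm{II})^{-1})$, where $\mathrm{II}$ is the second fundamental form. Moments converge by dominated convergence.

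For $u\in\ker G^\top$, choose $u_k\to u$ such that $u_k^\top m_i^k$ is constant over $S_-$. Bodies that are not nearest have exponentially small posterior weight. The law of total variance and $\nabla^2H\preceq0$ then give, in the limit,
\[
u^\top(I-\nabla^2f_0)u\le\sum_{S_-}p_i\,u^\top(I-\nabla^2f_i)u .
\]
Thus $u^\top Qu\le0$, and $Q$ is negative definite on $\ker G^\top$. Since all $p_i$ are positive, the second-order sufficient condition for a max--min problem shows that $x$ is a local maximizer of $\Gamma$.

Finally, the weights of any critical points tending to $x$ must tend to $p$, because $G$ has full column rank. Such points eventually solve the same nonsingular system, and so equal $x$. Hence $x$ is a summit. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

In general position, the points of $K_+\cap\partial K$ are vertices. The first claim follows from Theorem \ref{thm:main} and case (ii) above.

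Now let $a$ be a Delaunay archetype with circumcenter $z$, which is sharp. Choose $\kappa$ with $B(a,2\kappa)\subset\conv N_-(z)$. Put $C_0=-\log\min_b\mu_-(\{b\})$, so that $\Reg_-\le C_0$, and let $R_1=2C_0/\kappa$ and $\xi=\theta-tz$. No target point is closer to $z$ than $a$. For $\|\xi\|\le2R_1$ and all $t\ge0$, therefore,
\[
\|m_+-a\|\le2e^{4R_1}\varepsilon/(1-\varepsilon).
\]
Fix $\varepsilon$ so that this is at most $\kappa$. Then \eqref{eq:restore} gives $\xi^\top g\le-C_0$ when $R_1\le\|\xi\|\le2R_1$.

Fix $\delta$ and a small $r$ with $N_+(x)=\{a\}$ on $B(z,r)$. Take $\rho,T_0$ from Lemma \ref{lem:capture} and $T=\max(T_0,2R_1/\rho)$. On $\{\|\xi\|\le2R_1,\ t\le T\}$, the function $H$ is bounded and $q\ge c$. Let $h=(\|\xi\|^2-R_1^2)_+$. On this set, the drift of the $C^2$ function $h^3$ is at most $-cwh^2+Ch\le C/w$.

Since $\xi_0=0$, the probability that $\|\xi_t\|$ reaches $2R_1$ by time $T$ is $O(1/w)$. Otherwise $\|x_T-z\|\le\rho$, and $\tau>T$ for large $w$. Lemma \ref{lem:capture}, (L1) and Theorem \ref{thm:frame} now give $\Pr(X_w\ne a)\le2\delta+o(1)$. \qed

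\subsection{Proofs of Theorem \ref{thm:law} and Corollary \ref{cor:cell}}

Fix $j$ and write $z=z_j$, $a=a_j$, $\beta=\Gamma(z)/2$, $t_w=L/\beta$ and $\xi=\theta-tz$. Note that $\mu_z^w=\mu_+^{t_wz,t_w}$. Choose $\kappa$ and $r$ so that $N_+(x)\subset\inte U$ on $B(z,r)$. By (L1), $m_+(tx,t)\in U$ on this ball for large $t$. Regularity, \eqref{eq:laplace} and Lemma \ref{lem:geom} then give, for such $x$ and $t$,
\begin{gather}
\beta t-2\|\xi\|-C\log t\ \le\ H\ \le\ \beta t-\kappa\|\xi\|+C\log t,\label{eq:fine}\\
\xi^\top g\le-\kappa\|\xi\|/2\qquad\text{whenever }\|\xi\|\ge C_1\log t,\label{eq:core}
\end{gather}
for a suitable constant $C_1$.

Work on the event $\Ev_j$ from the proof of Theorem \ref{thm:main}. Suppose that $t_w+C_2\log L\le t\le\tau$. Since $H_t\le L+2\log(1/\delta)$, the lower bound in \eqref{eq:fine} gives
\[
2\|\xi_t\|\ge\beta(t-t_w)-C\log t-2\log(1/\delta)\ge2C_1\log t
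\]
when $C_2$ and $w$ are large. So $\|g_t\|\ge\kappa/2$ at all these times, and $\Ev$ forces $\tau\le t_w+C_2\log L+4\Lambda/\kappa^2$. The upper bound in \eqref{eq:fine} and $H_\tau\ge L$ give $\kappa\|\xi_\tau\|\le\beta(\tau-t_w)+C\log\tau$. Together these show that
\[
\|\xi_\tau\|+|\tau-t_w|\le C\log L .
\]

The density of $\mu_+^{\theta_\tau,\tau}$ with respect to $\mu_z^w$ is proportional to $e^\psi$, where
\[
\psi(v)=\xi_\tau^\top(v-a)-\tfrac12(\tau-t_w)\big(\|v-z\|^2-\|a-z\|^2\big),\qquad|\psi(v)|\le C\|v-a\|\log L .
\]
On $B(a,L^{-1/4})$ we have $\psi=o(1)$. By \eqref{eq:growth} and Lemma \ref{lem:reg}, the complement has $\mu_z^w$-mass at most $L^Ce^{-c\sqrt L}$, and $e^\psi\le L^C$ on $K_+$. Hence $\int|e^\psi-1|\,d\mu_z^w\to0$, and $\TV(\mu_+^{\theta_\tau,\tau},\mu_z^w)\to0$ uniformly on $\Ev_j$.

On $\Ev_0$ we have already seen that $\mu_+^{\theta_\tau,\tau}(K^\varepsilon)\to0$ uniformly. With $\alpha_j=\Pr(\Ev_j)$, the supremum in Theorem \ref{thm:law} is therefore at most $2\delta+o(1)$, by \eqref{eq:frame} and \eqref{eq:cover}. Its minimum over $\alpha\in[0,1]^J$ does not depend on $\delta$, so it tends to zero.

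For an enclosed target, $K_+\subset K^\varepsilon$ for small $\varepsilon$. Theorems \ref{thm:main} and \ref{thm:generic}(iii) give $J=1$, $z_1=z$ and the first claim of the corollary. Taking $S=K_+$ in Theorem \ref{thm:law} gives $\alpha_1\to1$ and the second claim. In the last claim, $\Gamma(z)=R^2$. The rescaled density of $\mu_z^w$ converges pointwise to the standard Gaussian density, and Scheff\'e's lemma applies. \qed

\subsection{Proof of Theorem \ref{thm:ode}}

Keep the notation $\beta,t_w,\xi$, and choose $\kappa$ with $K_+\subset U$, so that \eqref{eq:restore} holds everywhere. For $t\ge t_0$ and large $\|x-z\|$, both $(x-z)^\top g$ and $(x-z)^\top(m_+-x)$ are negative. The trajectory is thus bounded uniformly in $w$, and \eqref{eq:fine} and \eqref{eq:core} hold along it for large $t$. Call $\{\|\xi\|\le C_1\log t\}$ the core. From \eqref{eq:ode} and $|\partial_tH|\le1/2$,
\begin{equation}\label{eq:odeineq}
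\dot H\ge\tfrac12wq\|g\|^2-C,\qquad\text{and, outside the core,}\qquad\tfrac d{dt}\|\xi\|\le C-\tfrac\kappa4wq .
\end{equation}

Put $t_\pm=t_w\pm C_2\log L$ with $C_2$ large. On $[t_--\log L,\,t_-]$, \eqref{eq:fine} gives $wq\ge L$, while $\|\xi\|\le CL$. The trajectory must enter the core during this interval, and so $\|\xi_{t_+}\|\le C\log L$. For $t\ge t_+$, \eqref{eq:fine} gives $wq\le1$ in the core, and $\|g\|\ge\kappa/2$ outside it. Hence $\dot H\ge c\,wq-C$. Since $|H|\le Ct$,
\begin{equation}\label{eq:mass}
\int_{t_+}^twq\,ds\le Ct .
\end{equation}

For $t\ge t_+$, compare $x_t$ with $\bar x_t=a+\sqrt{t_w/t}\,(z-a)$. The error $e=x-\bar x$ satisfies $\|e_{t_+}\|=O(\log L/L)$ and
\[
2t\,\dot e=m_+-a-e+wqg .
\]
The function $\Gamma_a$ is concave, with $\Gamma_a(z)=2\beta$ and $\Gamma_a(a)>0$. Therefore $\Gamma_a(\bar x_t)\ge2L/t$, and $\Gamma_a(\bar x_t)\ge2c_1$ for a constant $c_1>0$.

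We now apply Lemma \ref{lem:reg} to each player. Let $P_+$ be the projection onto $K_+$. Convexity gives $\|v-P_+(x)\|^2\le\|v-x\|^2-\|P_+(x)-x\|^2$ on $K_+$, so
\[
\|m_+-P_+(x)\|\le\eta_t:=C_3\sqrt{(\log t)/t},
\]
where we take $C_3\ge1$. As $P_+(\bar x)=a$, this yields $\|m_+-a\|\le\|e\|+\eta_t$. For the other player, the affine function $\ell_b(x)=\|x-b\|^2-\|x-a\|^2$ has gradient $2(a-b)$. Averaging over $b\sim\mu_-^{tx,t}$ and using $\Gamma_a\le\Gamma$ and \eqref{eq:laplace},
\[
e^\top(a-m_-)=\tfrac12\E_b[\ell_b(x)-\ell_b(\bar x)]\le\tfrac12\big[\Gamma_a(x)-\Gamma_a(\bar x)\big]+\frac{C\log t}t\le\frac{H-L+C\log t}t .
\]
Since $wq\le e^{L-H}$, we have $wq(H-L)\le1$. Combining these bounds gives
\[
t\,\tfrac d{dt}\|e\|^2\le\|e\|\eta_t+wq\big(\|e\|^2+\|e\|\eta_t\big)+\frac{1+Cwq\log t}t .
\]
Thus $n=(\|e\|^2+\eta_{t_+}^2)^{1/2}$ satisfies $\dot n\le\eta_t/t+Cwq\,n/t$.

Let $t^*\le\infty$ be the first time after $t_+$ at which $\|e\|=c_1/4$. Before $t^*$ we have $\Gamma(x_t)\ge c_1$, and so $wq\le e^{L-c_1t/4}$. Using \eqref{eq:mass} up to time $8L/c_1$ and this bound afterwards gives $\int_{t_+}^{t^*}wq\,dt/t\le C$. Gr\"onwall's inequality yields $n\le C\eta_{t_+}$ before $t^*$. For large $w$ this forces $t^*=\infty$. Finally, $\bar x_t\to a$ and $\eta_{t_+}=O(\sqrt{(\log L)/L})$. \qed

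\section{Future directions}

Our theorems list the possible limits, but in general they do not say which branch or which summit is chosen, and they do not locate the samples within the boundary branch. We have not removed Assumption \ref{ass:nd} in dimension two or higher. For the deterministic sampler, Lemma \ref{lem:occ} is unavailable, and we have treated only enclosed convex targets. Finally, the results are asymptotic in $w$, with concentration on a logarithmic scale, and they assume exact scores and continuous time. It remains to be determined how much of the interior bias persists at moderate weights, under discretization, and with learned scores.

\end{document}
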